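# Approximate Reduction of Hidden Markov Models: A Square-Root Law for the Price of Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden Markov model (HMM) whose effective subspace has dimension $r$ has a linear realization of that size, while a stochastic one may need arbitrarily many states. We study how many states are needed when a relative entropy of $\varepsilon$ per symbol is tolerated. The main result is that every stochastic matrix of rank $r$ lies, column by column, within $\varepsilon$ of a product of two stochastic matrices of inner dimension $\exp(O_\varepsilon(\sqrt{r\log r}))$, and that $\exp(\Omega(\sqrt r))$ can be necessary. Hence Markov chains and HMMs with a transition matrix of rank $r$ reduce to $\exp(r^{1/2+o(1)})$ states, and this is optimal. For arbitrary HMMs, the worst-case number of states has exact order $\varepsilon^{-(r-2)/2}$ when $r$ is fixed. When the alphabet and the accuracy are fixed, it is polynomial in $r$, with degree $1/\varepsilon$ up to a logarithmic factor.

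## I. Introduction

The cost of filtering, simulating or controlling a hidden Markov model grows with its number of states, so smaller models of the same output process are of interest. If positivity is ignored, the smallest size is the dimension $r$ of the effective space of Ito, Amari and Kobayashi [2]. Grigoletto and Ticozzi [1] restore positivity by closing this space to an algebra and projecting with a conditional expectation.

Exact reduction has two limits. The size of a positive realization is not bounded by any function of $r$ [4], and minimizing it is computationally hard [5]. Approximate reduction is proposed in [1] as the next step. This raises a quantitative question: *if the effective subspace is small, how small can an accurate stochastic model be?*

We measure accuracy by the relative entropy rate $\varepsilon$ and obtain the following worst-case numbers of states, for small $\varepsilon$. None of the bounds depends on the size of the original model. The first and third lower bounds hold for large $r$, and the third for $m$ above an absolute constant.

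| Class of models | Necessary | Sufficient |
|---|---|---|
| Transition matrix of rank $r$ | $\exp(c\sqrt r)$ | $\exp\big(K\varepsilon^{-1}\sqrt r\log^3(r/\varepsilon)\big)$ |
| Effective dimension $r\ge3$ | $c_r\,\varepsilon^{-(r-2)/2}$ | $K^r\varepsilon^{-(r-2)/2}$ |
| Effective dimension $r$, $m$ symbols | $r^{\,c/(\varepsilon\log(1/\varepsilon))}$ | $2\,r^{(\log m)/\varepsilon}$ |

The first row is the main result. It covers Markov chains and the reduced-rank HMMs of [11]. Clustering states with similar futures gives $\exp(O(r\log(1/\varepsilon)))$ states, and we know of no earlier general bound that is subexponential in $r$. All the lower bounds hold against arbitrary HMMs, whether or not they are obtained by projection.

Approximate reduction has been approached in several ways. Balanced truncation [6] has error bounds, but its output need not be an HMM. Divergence minimization [7] and aggregation [8], [9] work with stochastic models. Sharan et al. [10] show that a short window predicts well whenever past and future share little information. The upper bound in the third row is a variant of their observation, and our contribution there is the lower bound. Exponential gaps between linear and stochastic dimension are known for exact models [12] and for approximate sampling [13].

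The closest result in method is Lovett's theorem that a Boolean matrix of rank $r$ has communication complexity $O(\sqrt r\log r)$ [14], sharpened in [15]. From these works we take the idea of decreasing the density until a flat submatrix appears. From Nisan and Wigderson [16] we take the idea that such a submatrix yields progress on its rows or on its columns. Their progress measure is the rank, which requires an exactly constant submatrix. For approximate rank, the classical bound in [17] is $O(r)$. Our new step is to measure progress by a nuclear norm and to control its decrease through the Bures distance between covariance matrices. This applies to all nonnegative matrices, with no bound on the entries.

Section II defines the problems, and Section III collects preliminary facts. Section IV proves the square-root law, and Section V treats general HMMs. Section VI contains the lower bounds, and Section VII states what remains open. Two proofs are deferred to the Appendix.

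### A. Basic Notation

Logarithms are natural unless a base is shown, and stochastic matrices are column-stochastic. We write $\mathbf 1$ for the vector of ones and $e_i$ for the standard basis. The norm $\|\cdot\|_1$ is the sum of the absolute values of the entries, or the total mass of a signed measure. The Euclidean or operator norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the nuclear norm is $\|\cdot\|_*$.

Relative entropy and mutual information are $D$ and $I$. Pinsker's inequality reads $\|p-q\|_1^2\le2D(p\|q)$. The letters $c,K$ denote positive absolute constants that may change from line to line, while $c_r,K_r$ may depend on $r$. Throughout, $r\ge3$ and $0<\varepsilon\le1/2$.

## II. HMM and Problem Definition

**Definition 1 (Hidden Markov model).** An HMM with $n$ states and $m\ge2$ symbols is a family $\theta=\{A_y\}_{y=1}^m$ of nonnegative $n\times n$ matrices whose sum is stochastic. From the initial distribution $p_0$, the word $w=y_1\cdots y_t$ has probability
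$$\mathbb P_{\theta,p_0}[w]=\mathbf 1^TA_wp_0,\qquad A_w=A_{y_t}\cdots A_{y_1}.$$
The law of the first $t$ symbols is denoted by $\mathbb P^{\,t}_{\theta,p_0}$.

A transition matrix $P$ and an emission matrix $C$ define the HMM $A_y=\operatorname{diag}(e_y^TC)P$, as in the multi-time model of [1]. Conversely, a model with $d$ states can be put in the form $(P,C)$ with $d\min(d,m)$ states, by also storing the previous state or the last symbol.

Given a finite set $\mathcal S$ of initial distributions, the reachable, non-observable and effective spaces are
$$\mathcal R=\operatorname{span}\{A_wp_0:\ p_0\in\mathcal S\},\qquad \mathcal N=\{v:\mathbf 1^TA_wv=0\ \ \forall w\},\qquad \mathcal E=\mathcal R/(\mathcal R\cap\mathcal N).$$
Here $w$ ranges over all words, including the empty one. The *effective dimension* $\dim\mathcal E$ equals the dimension of the span of the functions $w\mapsto\mathbb P_{\theta,p_0}[w'w]$, over all $w'$ and $p_0\in\mathcal S$.

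**Definition 2 (Approximate reduction).** An HMM $\check\theta$ is an *$\varepsilon$-reduction* of $(\theta,\mathcal S)$ if for each $p_0\in\mathcal S$ there is an initial distribution $\check p_0$ with
$$\limsup_{t\to\infty}\frac1tD\big(\mathbb P^{\,t}_{\theta,p_0}\,\big\|\,\mathbb P^{\,t}_{\check\theta,\check p_0}\big)\le\varepsilon.$$

**Problem 1 (Low-rank transitions).** Estimate the least number $N_{\rm rk}(r,\varepsilon)$ such that every model $(P,C)$ with $\operatorname{rank}P\le r$ has, for every $\mathcal S$, an $\varepsilon$-reduction with at most that many states.

**Problem 2 (General models).** Estimate the corresponding number $N(r,\varepsilon)$ for all HMMs of effective dimension at most $r$, and the number $N_m(r,\varepsilon)$ for those with $m$ symbols.

*Remark 1.* Since $\ker P\subseteq\mathcal N$, the models of Problem 1 have effective dimension at most $\operatorname{rank}P$. Equality holds for Markov chains ($C=I$) when $\mathcal S$ spans $\mathbb R^n$.

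## III. Preliminary Results: A System Theoretic Viewpoint

We need three standard facts. The first is Heller's cone construction [3].

**Lemma 1.** Let $F_y$ be linear maps of a vector space, and let $\psi$ be a linear functional with $\psi\sum_yF_y=\psi$. Let $\Pi\subset\{\psi=1\}$ be a polytope with $d$ vertices whose cone is invariant under every $F_y$. Then there is an HMM with $d$ states that, for each $x\in\Pi$ and a suitable initial distribution, has word probabilities $\psi(F_wx)$.

*Proof.* Let $V$ have the vertices as columns. Invariance gives nonnegative matrices $\check A_y$ with $F_yV=V\check A_y$. Since $\psi V=\mathbf 1^T$, their sum is stochastic. Write $x=V\check p_0$. Then $\psi(F_wx)=\mathbf 1^T\check A_w\check p_0$. ∎

**Lemma 2.** Let $\mathcal K$ be a compact set whose span has dimension at most $r$. There is a point $z$ in its convex hull such that $\psi(x)\le r\psi(z)$ for every $x\in\mathcal K$ and every linear functional $\psi$ that is nonnegative on $\mathcal K$.

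*Proof.* Choose a basis of the span inside $\mathcal K$ with maximal absolute determinant, and let $z$ be its average. By Cramer's rule, every $x\in\mathcal K$ has coordinates in $[-1,1]$ in this basis. ∎

**Lemma 3.** Consider an HMM with $d$ states, conditioned on its past output. The joint law of the next $j+1$ blocks of symbols, of any prescribed lengths, is a mixture of at most $d^{\,j}$ product laws.

*Proof.* Conditioning on the past only changes the initial distribution. The blocks are independent given the states at the $j$ boundaries between them. ∎

## IV. Low-Rank Solution

### A. Intuition

Factorizing a stochastic matrix amounts to finding a variable $W$ with few values that makes its input $X$ and output $Y$ conditionally independent. The usual candidates are a coarse-graining of $X$ or a coarse-graining of $Y$. Neither suffices alone.

*Example 1.* Let $X$ be uniform on $\{0,1\}^k$ and let $Y=(i,X_i)$ for a uniform index $i$. The joint law has rank $k+1$. A function of $X$ that makes $X$ and $Y$ nearly independent must determine most bits of $X$, so it takes $e^{ck}$ values. The choice $W=Y$ takes only $2k$ values. In the direct sum of this law and its transpose, both one-sided choices are exponential.

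We therefore partition rows and columns adaptively. Positivity forces the existence of a large submatrix with weak correlations. Such a submatrix must have an atypical row covariance or an atypical column covariance, and splitting along that side lowers the nuclear norm.

### B. Splitting a rectangle

Let $p$ be a probability distribution on a finite set $\mathcal X\times\mathcal Y$, of rank at most $r$ as a matrix. Delete its zero rows and columns. Let $\mu,\nu$ be its marginals, and put
$$\lambda=\mu\otimes\nu,\qquad M(x,y)=p(x,y)/\lambda(x,y).$$

A *rectangle* is a nonempty set $\Gamma=U\times V$. Averages over $\Gamma$ refer to the conditional laws $\mu_U$ and $\nu_V$. The mean of $M$ over $\Gamma$ is $a(\Gamma)=p(\Gamma)/\lambda(\Gamma)$. With $\alpha,\beta$ the row and column means of $M$ over $\Gamma$, write
$$M(x,y)=\alpha(x)+\beta(y)-a(\Gamma)+M_\Gamma(x,y).\tag{1}$$

Let $s_1(\Gamma)\ge s_2(\Gamma)\ge\cdots$ be the singular values of the kernel $M_\Gamma$ as an operator $L^2(\nu_V)\to L^2(\mu_U)$, and let $\Phi(\Gamma)$ be their sum. This operator is the compression of $M$ to functions of mean zero, so at most $r$ singular values are nonzero. On the full rectangle $M$ acts as a conditional expectation, hence
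$$a(\mathcal X\times\mathcal Y)=1,\qquad\Phi(\mathcal X\times\mathcal Y)\le r.\tag{2}$$

We use Grothendieck's theorem in its factorization form [18]. If a real bilinear form on functions on two finite sets satisfies $|B(f,g)|\le b\|f\|_\infty\|g\|_\infty$, then there are probability measures $\mu',\nu'$ with
$$|B(f,g)|\le2b\,\|f\|_{L^2(\mu')}\|g\|_{L^2(\nu')}.$$

**Lemma 4.** For every rectangle $\Gamma=U\times V$ and every $\tau>0$, there is a rectangle $U'\times V'\subseteq\Gamma$ with
$$\mu_U(U'),\ \nu_V(V')\ge\tfrac12e^{-a(\Gamma)/\tau},\qquad s_1(U'\times V')\le12\tau.$$

*Proof.* Choose $\Gamma_1=U_1\times V_1\subseteq\Gamma$ minimizing $a(\Gamma_1)-\tau\log\lambda(\Gamma_1)$. Since $a(\Gamma_1)\ge0$, comparison with $\Gamma$ gives $\lambda(\Gamma_1)/\lambda(\Gamma)\ge e^{-a(\Gamma)/\tau}$.

Let $B(f,g)$ be the average over $\Gamma_1$ of $f(x)\,(M(x,y)-a(\Gamma_1))\,g(y)$. If $f,g$ are the indicators of the sides of a subrectangle of relative measure $t$, minimality gives
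$$B(f,g)\ge-\tau t\log(1/t)\ge-\tau/e.$$
If $f,g$ take values $\pm1$, the set where $f(x)g(y)=-1$ is a disjoint union of at most two rectangles. As $B(1,1)=0$, it follows that $B(f,g)\le4\tau/e<3\tau/2$.

Apply Grothendieck's theorem with $b=3\tau/2$, and set
$$U'=\{x\in U_1:\mu'(x)\le2\mu_{U_1}(x)\},\qquad V'=\{y\in V_1:\nu'(y)\le2\nu_{V_1}(y)\}.$$
Each set has relative measure at least $1/2$, so $U'\times V'$ has relative measure $t\ge1/4$ in $\Gamma_1$.

Let $f,g$ be unit vectors of $L^2(\mu_{U'})$ and $L^2(\nu_{V'})$, extended by zero. Then $|B(f,g)|\le6\tau\sqrt t$. The corresponding average over $U'\times V'$ is $B(f,g)/t$, whose modulus is at most $12\tau$. Taking $f,g$ of mean zero proves the claim. ∎

The next lemma turns these small rectangles into progress on all of $\Gamma$.

**Lemma 5.** Let $\Gamma=U\times V$ and $s=s_k(\Gamma)>0$. By partitioning only $U$, or only $V$, one can split $\Gamma$ into at most $\exp(2+192\,a(\Gamma)/s)$ rectangles $\Gamma_j$ such that
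$$\sum_j\frac{\lambda(\Gamma_j)}{\lambda(\Gamma)}\Phi(\Gamma_j)\le\Phi(\Gamma)-\frac{ks}{128}.$$

*Proof.* The singular value decomposition gives $M_\Gamma(x,y)=\langle u_x,v_y\rangle$, where $u$ and $v$ have mean zero and the same covariance $S=\operatorname{diag}(s_i)$, with $s_i=s_i(\Gamma)$. For $U'\subseteq U$ and $V'\subseteq V$, let $\Sigma_{U'}$ and $\Sigma_{V'}$ be the conditional covariances of $u$ and $v$. Centering on $U'\times V'$ removes the additive terms in (1). Hence the numbers $s_i(U'\times V')$ are the singular values of $\Sigma_{U'}^{1/2}\Sigma_{V'}^{1/2}$.

For a positive semidefinite matrix $\Sigma$, its squared Bures distance from $S$ is
$$\Delta(\Sigma)=\min_{O\text{ orthogonal}}\|\Sigma^{1/2}O-S^{1/2}\|_F^2=\operatorname{tr}\Sigma+\operatorname{tr}S-2\|\Sigma^{1/2}S^{1/2}\|_*.$$
For a partition $\{U_j\}$ of $U$, the law of total variance gives $\sum_j\mu_U(U_j)\operatorname{tr}\Sigma_{U_j}\le\operatorname{tr}S=\Phi(\Gamma)$. Therefore
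$$\sum_j\mu_U(U_j)\,\Phi(U_j\times V)\le\Phi(\Gamma)-\frac12\sum_j\mu_U(U_j)\,\Delta(\Sigma_{U_j}).\tag{3}$$
The same holds for partitions of $V$.

We claim that
$$s_1(U'\times V')\le s/4\quad\Longrightarrow\quad\Delta(\Sigma_{U'})+\Delta(\Sigma_{V'})\ge ks/16.\tag{4}$$
Take minimizers $O,O'$ for the two distances. Write the $i$-th columns of $\Sigma_{U'}^{1/2}O$ and $\Sigma_{V'}^{1/2}O'$ as $\sqrt{s_i}\,e_i+\xi_i$ and $\sqrt{s_i}\,e_i+\xi'_i$. By hypothesis their inner product is at most $s/4$. If $i\le k$ and both $\|\xi_i\|$ and $\|\xi_i'\|$ were at most $\sqrt s/4$, it would be at least
$$s_i-\tfrac12\sqrt{s_is}-\tfrac{s}{16}\ge\tfrac{7s}{16}.$$
So $\|\xi_i\|^2+\|\xi_i'\|^2\ge s/16$ for every $i\le k$, and summing proves (4).

We now remove rows and columns greedily. While the remaining rows and the remaining columns both have relative measure at least $1/2$, the remaining rectangle has mean at most $4a(\Gamma)$. Apply Lemma 4 to it with $\tau=s/48$. We obtain $U'\times V'$ with $s_1(U'\times V')\le s/4$ and
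$$\mu_U(U'),\ \nu_V(V')\ge\tfrac14e^{-192a(\Gamma)/s}.$$
By (4), one of the two sides has $\Delta\ge ks/32$. Remove that side only, and repeat.

When the process stops, more than half of the measure of $U$, say, has been removed. Partition $U$ into the removed sets and the remainder. There are at most $4e^{192a(\Gamma)/s}+1$ parts, and (3) gives a decrease of at least $\frac12\cdot\frac12\cdot\frac{ks}{32}$. ∎

### C. Proposed solution

Fix $\delta\in(0,1]$ and put $L=2^{22}\sqrt r/\delta$. For a rectangle with $p(\Gamma)>0$, define
$$\sigma_k=s_k(\Gamma)/a(\Gamma),\qquad\phi=\Phi(\Gamma)/a(\Gamma).$$
Call $\Gamma$ *finished* if $\sigma_k\le\delta/\sqrt k$ for all $k$.

**Algorithm 1.** *Input:* $p$. *Parameter:* $\delta$.

1. Start from $\mathcal X\times\mathcal Y$, with charge zero.
2. Select an unfinished rectangle whose charge is at most $2L$. If there is none, stop.
3. If $\phi\le\delta\sqrt r$, choose $k$ with $\sigma_k>\delta/\sqrt k$. Otherwise choose $k$ maximizing $k^{3/4}\sigma_k$.
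4. Split the rectangle by Lemma 5 and discard the parts of probability zero. Each part inherits the charge, increased by $\ell=2+192/\sigma_k$. Return to step 2.

**Proposition 1.** Algorithm 1 returns at most $e^{3L}$ rectangles. The finished ones have total probability at least $1/2$ under $p$.

*Proof.* Every split is proper, because it lowers the average of $\Phi$. So the algorithm terminates. With $\gamma=k\sigma_k/128$, Lemma 5 reads
$$\sum_j\frac{p(\Gamma_j)}{p(\Gamma)}\phi(\Gamma_j)\le\phi-\gamma.\tag{5}$$

Put $\phi_0=\delta\sqrt r$, and define a concave increasing function $F$ by $F(0)=0$ and
$$F'(t)=2^{21}\left(\frac r{(t+\phi_0)^2}+\frac{r^{1/4}}{t+\phi_0}\right).$$
We check that every split satisfies
$$\frac\ell\gamma=\frac{256}{k\sigma_k}+\frac{24576}{k\sigma_k^2}\le F'(\phi).\tag{6}$$

- If $\phi\le\phi_0$, both denominators exceed $\delta^2$, and $\delta^{-2}\le4r/(\phi+\phi_0)^2$.
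- If $\phi>\phi_0$, the choice of $k$ gives $\phi\le k^{3/4}\sigma_k\sum_{i\le r}i^{-3/4}\le4r^{1/4}k^{3/4}\sigma_k$. Hence $k\sigma_k\ge\phi/(4r^{1/4})$ and $k\sigma_k^2\ge\phi^2/(16r)$, while $\phi\ge(\phi+\phi_0)/2$.

This proves (6). In both cases $\sigma_k\ge\delta/(4\sqrt r)$, so also $\ell\le L$.

By (5), (6) and concavity,
$$\sum_j\frac{p(\Gamma_j)}{p(\Gamma)}F(\phi(\Gamma_j))\le F(\phi-\gamma)\le F(\phi)-\gamma F'(\phi)\le F(\phi)-\ell.$$
Thus the average under $p$ of $F(\phi)$ plus the charge never increases. By (2) and the inequality $\log(1+t)\le\sqrt t$, its initial value is at most
$$F(r)\le2^{21}\Big(\sqrt r/\delta+r^{1/4}\log(1+\sqrt r/\delta)\Big)\le L.$$
At termination the unfinished rectangles have charge above $2L$, so their probability is at most $1/2$.

Finally, a split has at most $e^\ell$ parts, so the sum of $e^{-\text{charge}}$ over the rectangles stays at most $1$. No charge exceeds $3L$, which bounds their number. ∎

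**Theorem 1 (Stochastic factorization).** Let $P$ be a stochastic matrix of any size and of rank at most $r$. There are stochastic matrices $J$ and $R$, with inner dimension $d$, such that
$$\max_x\|(P-JR)e_x\|_1\le\varepsilon,\qquad\log d\le K\,\frac{\log(1/\varepsilon)}{\varepsilon}\sqrt{r\log r}.$$

*Proof.* Put $\eta=\varepsilon/14$. We first approximate a joint law $p$ of rank at most $r$. Run Algorithm 1 with $\delta=\eta/\sqrt{1+\log r}$.

On a finished rectangle with mean $a$, the average of $|M_\Gamma|$ is at most $(\sum_ks_k^2)^{1/2}\le\eta a$. Since $M\ge0$, it follows from (1) that $M$ is within $\eta a$, on average, of
$$(\alpha+\beta-a)_+=(\alpha-a)_++\big(\min(\alpha,a)+\beta-a\big)_+.$$
Round $\min(\alpha,a)$ down to a multiple of $\eta a$. The right-hand side changes by at most $\eta a$ and becomes a sum of at most $2+1/\eta$ nonnegative rank-one matrices. Multiplying by $\lambda$, we approximate $p$ on $\Gamma$ with error at most $2\eta\,p(\Gamma)$.

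On each unfinished rectangle, restart the construction from the conditional law of $p$, with its own marginals. That law still has rank at most $r$. After $\lceil\log_2(1/\eta)\rceil$ rounds the unfinished mass is at most $\eta$, and we discard it. So $p$ is within $3\eta$ of a sum of $d_1$ nonnegative rank-one matrices, where
$$d_1\le(2+1/\eta)\exp\big(3L\lceil\log_2(1/\eta)\rceil\big).$$

We now pass to individual columns. They lie in the unit ball of a normed space of dimension at most $r$, so some set $\mathcal X_0$ of at most $(3/\eta)^r$ columns is an $\eta$-net for all of them. Apply the first part to $p(x,y)=P_{yx}/|\mathcal X_0|$, for $x\in\mathcal X_0$. At least half of these columns are within $6\eta$ of the cone generated by $d_1$ probability vectors. Remove them and repeat.

In total we collect $d\le d_1(1+r\log_2(3/\eta))$ probability vectors, which form the columns of $J$. Every column of $P$ is within $7\eta$ of their cone. After normalization it is within $14\eta$ of their convex hull, and the convex coefficients form $R$. ∎

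**Theorem 2.** For Problem 1,
$$\log N_{\rm rk}(r,\varepsilon)\le K\varepsilon^{-1}\sqrt r\,\log^3(r/\varepsilon).$$
The reduction has the form $\check A_y=R\operatorname{diag}(e_y^TC)J$ and $\check p_0=Rp_0$, with $R,J$ stochastic. Its divergence over $t$ steps is at most $t\varepsilon$, for all $t$ and $p_0$.

*Proof.* Apply Theorem 1 with accuracy $\eta$. By Lemma 2, there is a probability vector $z$ with $Pe_x\le rz$ for all $x$. Append $z$ as a column of $J$ and give it weight $\eta$ in every column of $R$, scaling the other weights by $1-\eta$.

For corresponding columns $p$ of $P$ and $q$ of $JR$, we now have $\|p-q\|_1\le3\eta$ and $p\le(r/\eta)q$. When $p_i>q_i$,
$$p_i\log\frac{p_i}{q_i}\le(p_i-q_i)\Big(1+\log\frac{p_i}{q_i}\Big).$$
Hence $D(p\|q)\le3\eta(1+\log(r/\eta))$. This is at most $\varepsilon$ for $\eta=c\varepsilon/\log(r/\varepsilon)$, which gives the stated size.

The reduced model has the same output law as $(JR,C)$ started from $p_0$. By the chain rule, the hidden paths of $P$ and $JR$ have divergence at most $t\varepsilon$. Emission cannot increase it. ∎

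## V. General Solution

For Problem 2 we work in the effective space. Occasional resets of the state make a small polytope invariant. Periodic resets allow the state to be replaced by a short word.

We use the following theorem of Naszódi, Nazarov and Ryabogin [19]. For every convex body $\mathcal K\subset\mathbb R^k$ with centroid $z$ and every $\eta\in(0,1/2)$, there is a polytope $\Pi$ with at most $K^k\eta^{-(k-1)/2}$ vertices such that $(1-\eta)\mathcal K+\eta z\subseteq\Pi\subseteq\mathcal K$.

**Theorem 3.** For Problem 2,
$$N(r,\varepsilon)\le K^r\varepsilon^{-(r-2)/2},\qquad N_m(r,\varepsilon)\le2\,r^{(\log m)/\varepsilon}.$$

*Proof.* The matrices $A_y$ and the functional $\mathbf 1^T$ induce maps $F_y$ and a functional $\psi$ on $\mathcal E$. Let $\mathcal K$ be the image in $\mathcal E$ of the probability vectors in $\mathcal R$. It is a compact convex subset of $\{\psi=1\}$, of dimension at most $r-1$, and its cone is invariant under every $F_y$.

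For the first bound, choose $\Pi$ as above with $\eta=\varepsilon/2$, and put $Gx=(1-\eta)x+\eta\psi(x)z$. The maps $GF_y$ satisfy Lemma 1 on $\Pi$. If $x$ is the image of $p_0$, start the resulting HMM from $Gx$. Expanding each factor $G$ gives only nonnegative terms, so
$$\mathbb P_{\check\theta,\check p_0}[y_1\cdots y_t]=\psi(GF_{y_t}\cdots GF_{y_1}Gx)\ge(1-\eta)^{t+1}\,\mathbb P_{\theta,p_0}[y_1\cdots y_t].$$
The divergence rate is at most $-\log(1-\eta)\le\varepsilon$.

For the second bound, take $z$ from Lemma 2 and put $T=\lceil(\log r)/\varepsilon\rceil$. Let $\check\theta$ emit independent blocks $w$ of length $T$ with law $\psi(F_wz)$. Its states are the words shorter than $T$, of which there are at most $2m^{T-1}$. Given any past, the true probability of a block is $\psi(F_wx)\le r\psi(F_wz)$ for some $x\in\mathcal K$. So the divergence rate is at most $(\log r)/T\le\varepsilon$. ∎

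*Remark 2.* Both estimates hold word by word. If a process has divergence rate $\varepsilon'$ from some HMM of effective dimension $r$, it therefore has rate at most $\varepsilon'+\varepsilon$ from the reduced model. Thus Theorem 3 also applies when the effective space is only approximately small.

## VI. Optimality of the Reductions

### A. Dependence on the dimension

The next lemma is proved in the Appendix by adapting an argument of Chakrabarti and Regev [20].

**Lemma 6.** There are absolute constants $m_0,h_0,\kappa>0$ with the following property. For every $h\ge h_0$ there is a law $p$ of a pair $(X,Y)$ of words of length $h$ on $m_0$ symbols such that:

1. for every division of the word $XY$ into a prefix and a suffix, the corresponding matrix of probabilities has rank at most $h^2$;
2. every finite-valued variable $W$ with $I(W;X,Y)\le\kappa h$ satisfies
$$\mathbb E\,\|p_{XY|W}-p_{X|W}\otimes p_{Y|W}\|_1\ge1/10.$$

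By Pinsker's inequality, the last bound implies $I(X;Y|W)\ge1/200$.

**Theorem 4.** There are absolute constants $\varepsilon_0,r_0>0$ such that the following hold for $\varepsilon\le\varepsilon_0$.

1. If $r\ge r_0$, then $N_{\rm rk}(r,\varepsilon)\ge e^{c\sqrt r}$, already for Markov chains. The same lower bound holds for the worst-case inner dimension in Theorem 1.
2. If $m\ge m_0$ and $r\ge\varepsilon^{-4}$, then $N_m(r,\varepsilon)\ge r^{\,c/(\varepsilon\log(1/\varepsilon))}$.

*Proof.* We start with the usual tensorization of common information (cf. [21]). Let $(\mathbf X,\mathbf Y)=(X_i,Y_i)_{i\le j}$ have law $p^{\otimes j}$. Let $q$ be a mixture of $d$ laws, under each of which $\mathbf X$ and $\mathbf Y$ are independent. We claim that
$$\log d\le\kappa hj/2\quad\Longrightarrow\quad D(p^{\otimes j}\|q)\ge j/400.\tag{7}$$

Given $(\mathbf X,\mathbf Y)$, draw $W$ from the conditional law of the mixture index under $q$. Adjoining $W$ to both laws preserves their divergence. With $W_i=(W,X_{<i},Y_{<i})$, the chain rule gives
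$$D(p^{\otimes j}\|q)\ge I(\mathbf X;\mathbf Y|W)\ge\sum_iI(X_i;Y_i|W_i).$$
Since the pairs are independent,
$$\sum_iI(W_i;X_i,Y_i)=I(W;\mathbf X,\mathbf Y)\le\log d.$$
So Lemma 6 applies to at least half of the indices, which proves (7).

For the first statement, take $h=\lfloor\sqrt{r-1}\rfloor$. Consider the chain on the disjoint union of the values of $X$ and of $Y$ that moves from $X$ according to $p_{Y|X}$, and from $Y$ to a fresh copy of $X$. Its rank is at most $h^2+1$. Started from a value of $Y$, it emits independent pairs of law $p$. By Lemma 3 and (7) with $j=1$, every HMM with $\log d\le\kappa h/2$ has divergence rate at least $1/800$.

Next, a factorization of $p_{Y|X}$ with accuracy $\varepsilon$ yields a mixture $q$ of $d$ products with $\|p-q\|_1\le\varepsilon$. Draw $W$ as above, arbitrarily where $q$ vanishes. The two joint laws of $(X,Y,W)$ are within $\varepsilon$. Hence $p_{XY|W}$ is on average within $2\varepsilon$ of a product law, and within $6\varepsilon$ of the product of its own marginals. For $\varepsilon<1/60$, Lemma 6 forces $\log d>\kappa h$.

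For the second statement, emit independent blocks $X_1\cdots X_jY_1\cdots Y_j$, one symbol at a time. This is an HMM whose states are the proper prefixes of a block. At each of the $2hj$ positions, the conditional futures span a space of dimension at most $h^{2j}$. The effective dimension is thus at most $2hj\,h^{2j}\le h^{4j}$. By Lemma 3 and (7), every HMM with $\log d\le\kappa hj/2$ has divergence rate at least $1/(800h)$. Take $h=\lfloor1/(801\varepsilon)\rfloor$ and $j=\lfloor\log r/(4\log h)\rfloor\ge1$. ∎

*Remark 3.* The law in Lemma 6 can be produced by local measurements on two maximally entangled quantum systems of dimension $h$. By Theorem 1, no bipartite correlation of the same rank needs more shared classical bits at fixed accuracy, up to a factor $O(\sqrt{\log r})$.

### B. Dependence on the accuracy

Put $k=r-2$, and let $S^k$ be the unit sphere of $\mathbb R^{k+1}$. For a unit vector $u$ and $z$ uniform on $S^k$, we have $\mathbb E\langle u,z\rangle^2=1/(k+1)$. Since $1-\langle u,z\rangle=\|u-z\|^2/2$, there is also a constant $b_k$ with $\mathbb Ee^{-T(1-\langle u,z\rangle)}\le b_kT^{-k/2}$ for all $T\ge1$. The Appendix proves the following discrete version.

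**Lemma 7.** For every integer $T\ge2$ there are a finitely supported law $\pi$ on $SO(k+1)$ and an integer $B$ such that every product $G$ of at least $B$ independent samples of $\pi$ satisfies
$$\mathbb Ee^{-T(1-\langle u',Gu\rangle)}\le2b_kT^{-k/2},\qquad\mathbb E\langle u',Gu\rangle^2\ge\frac1{2(k+1)}\tag{8}$$
for all $u,u'\in S^k$. One may take $B=1$. If $k\ge2$, one may instead take $\pi$ independent of $T$ and $B\le K_r\log T$.

**Theorem 5.** For every $r\ge3$,
$$N(r,\varepsilon)\ge c_r\,\varepsilon^{-(r-2)/2}.$$
For every $r\ge4$ there is an alphabet size $m$, depending only on $r$, such that
$$N_m(r,\varepsilon)\ge c_r\big(\varepsilon\log(1/\varepsilon)\big)^{-(r-2)/2}.$$

*Proof.* *The model.* Take $\pi,B$ from Lemma 7, and put $\zeta=1/(BT)$ and $\rho=1-\zeta$. The symbols are the rotations $g$ in the support of $\pi$ and two signs. On $\mathbb R\times\mathbb R^{k+1}$ define
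$$F_g(t,v)=\rho\,\pi(g)\,(t,\rho gv),\qquad F_\pm(t,v)=\frac\zeta2\big(t\pm\langle e_1,v\rangle\big)(1,\rho e_1).$$
Let $\psi(t,v)=t$, and start from $(1,\rho e_1)$. These maps send the cone over the unit ball into the cone over the ball of radius $\rho$. Lemma 1, applied to a polytope between the two balls, realizes the process as an HMM. Its effective dimension is at most $r$.

The output consists of independent cycles $g_1\cdots g_l\,b$, each ending with a sign $b$. The value $l$ has probability $\zeta\rho^l$. Given $l$, the rotations are independent with law $\pi$, and the conditional mean of $b$ is $\rho^{l+1}\chi$, where
$$\chi=\langle e_1,g_l\cdots g_1e_1\rangle.$$

*One cycle.* Put $\omega=1/(128(k+1))$. Consider any HMM with
$$d\le\omega^3T^{k/2}/(4b_k)\tag{9}$$
states, started from any distribution. Fix $l$ with $BT\le l<2BT$, so that $\rho^{l+1}\ge1/16$.

Let $p$ and $q$ be the probabilities that the true and the competing model assign to the words $g_1\cdots g_lb$, both divided by $\zeta\rho^l$. Thus $p$ is a probability law. We show that $\eta=\|p-q\|_1$ is at least $\omega/2$. By (8),
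$$\mathbb E_p[b\chi]\ge4\omega.$$

Divide the rotations into $j=\lfloor l/B\rfloor\ge T$ blocks of length at least $B$, with products $G_1,\dots,G_j$. By Lemma 3, $q$ is a nonnegative combination of at most $d^{\,j}$ probability laws under which the blocks and $b$ are independent. The total weight is at most $1+\eta$. Call a component *coherent* if $|\mathbb E\chi|>\omega$ under it.

For a coherent component, let $v_i=\mathbb E[G_i]\cdots\mathbb E[G_1]e_1$ and $u_i=v_i/\|v_i\|$, with $u_0=e_1$. The numbers
$$\mathbb E\langle u_i,G_iu_{i-1}\rangle=\|v_i\|/\|v_{i-1}\|$$
lie in $(0,1]$, and their product exceeds $\omega$. Hence the nonnegative variable
$$Z=\sum_{i=1}^j\big(1-\langle u_i,G_iu_{i-1}\rangle\big)$$
has mean at most $\log(1/\omega)$. The event $Z\le2\log(1/\omega)$ thus has probability at least $1/2$ under this component. Under $p$, by (8), its probability is at most
$$\omega^{-2T}\,\mathbb E_pe^{-TZ}\le\big(2b_k\omega^{-2}T^{-k/2}\big)^j.$$

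By (9), the union of these events over the coherent components has $p$-probability at most $(\omega/2)^j\le\omega/2$. Its $q$-mass is at most $\omega/2+\eta$, so the coherent components have total weight at most $\omega+2\eta$. Consequently
$$4\omega-\eta\le\int b\chi\,dq\le\omega(1+\eta)+\omega+2\eta,$$
and $\eta\ge\omega/2$.

*The divergence rate.* Truncate each cycle after $2BT$ symbols. Summing over $l$, the two laws of a truncated cycle are at distance at least $\omega/32$. Their divergence is therefore at least $\omega^2/2048$, whatever the preceding output.

The divergence over $t$ steps is the expected sum of the nonnegative one-step conditional divergences. Group these by truncated cycles. The expected number of cycles that begin early enough to fit is at least $\zeta(t-2BT)$. So every model satisfying (9) has divergence rate at least $\omega^2/(2048\,BT)$.

Choose $T$ of order $1/\varepsilon$ when $B=1$, and of order $1/(\varepsilon\log(1/\varepsilon))$ when $\pi$ is fixed, so that this rate exceeds $\varepsilon$. This proves both bounds for small $\varepsilon$. The remaining values are covered by decreasing $c_r$. ∎

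## VII. Conclusions and Future Work

A small effective subspace guarantees an approximate stochastic model whose size does not depend on the original one. We have determined that size up to a constant factor when $r$ is fixed. We have determined it up to logarithmic factors in the exponent for fixed alphabets and for low-rank transition matrices.

One regime is not settled. For general HMMs with unrestricted alphabet and fixed small $\varepsilon$, our bounds give only $c\sqrt r\le\log N(r,\varepsilon)\le Kr\log(1/\varepsilon)$.

**Conjecture 1.** For every fixed $\varepsilon>0$, $\log N(r,\varepsilon)\le r^{1/2+o(1)}$.

Theorem 1 shows that this much memory suffices to separate past from future at any one time. The obstacle is that the partition of futures made at that time can destroy the low rank at later times.

The running time of Algorithm 1 is a second open point, since Lemma 4 uses an exact minimization over rectangles.

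## References

[1] T. Grigoletto and F. Ticozzi, "Algebraic reduction of hidden Markov models," *IEEE Trans. Autom. Control*, vol. 68, 2023. arXiv:2208.05968.

[2] H. Ito, S. Amari, and K. Kobayashi, "Identifiability of hidden Markov information sources and their minimum degrees of freedom," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[3] A. Heller, "On stochastic processes derived from Markov chains," *Ann. Math. Statist.*, vol. 36, 1965.

[4] L. Benvenuti and L. Farina, "A tutorial on the positive realization problem," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[5] Z. Liu, "The complexity of minimal positive realization," arXiv:2610.27962.

[6] G. Kotsalis, A. Megretski, and M. A. Dahleh, "Balanced truncation for a class of stochastic jump linear systems and model reduction for hidden Markov models," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[7] L. Finesso, A. Grassi, and P. Spreij, "Approximation of stationary processes by hidden Markov models," *Math. Control Signals Systems*, vol. 22, 2010.

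[8] K. Deng, P. G. Mehta, and S. P. Meyn, "Optimal Kullback–Leibler aggregation via spectral theory of Markov chains," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[9] "From aggregation to approximate algebraic reductions of finite Markov chains," arXiv:2612.48136.

[10] V. Sharan, S. Kakade, P. Liang, and G. Valiant, "Prediction with a short memory," *Proc. STOC*, 2018.

[11] S. Siddiqi, B. Boots, and G. Gordon, "Reduced-rank hidden Markov models," *Proc. AISTATS*, 2010.

[12] A. Agarwal, S. Kakade, A. Krishnamurthy, and W. Sun, "FLAMBE: Structural complexity and representation learning of low rank MDPs," *Proc. NeurIPS*, 2020.

[13] A. Ambainis, L. Schulman, A. Ta-Shma, U. Vazirani, and A. Wigderson, "The quantum communication complexity of sampling," *SIAM J. Comput.*, vol. 32, 2003.

[14] S. Lovett, "Communication is bounded by root of rank," *J. ACM*, vol. 63, 2016.

[15] B. Sudakov and I. Tomon, "Matrix discrepancy and the log-rank conjecture," arXiv:2311.18524.

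[16] N. Nisan and A. Wigderson, "On rank vs. communication complexity," *Combinatorica*, vol. 15, 1995.

[17] A. Gál and R. Syed, "Upper bounds on communication in terms of approximate rank," *Proc. CSR*, 2021.

[18] G. Pisier, "Grothendieck's theorem, past and present," *Bull. Amer. Math. Soc.*, vol. 49, 2012.

[19] M. Naszódi, F. Nazarov, and D. Ryabogin, "Fine approximation of convex bodies by polytopes," *Amer. J. Math.*, vol. 142, 2020.

[20] A. Chakrabarti and O. Regev, "An optimal lower bound on the communication complexity of Gap-Hamming-Distance," *SIAM J. Comput.*, vol. 41, 2012.

[21] M. Gastpar and E. Sula, "Relaxed Wyner's common information," *Proc. IEEE Inf. Theory Workshop*, 2019.

[22] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[23] A. Lubotzky, *Discrete Groups, Expanding Graphs and Invariant Measures*. Birkhäuser, 1994.

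## Appendix: Proofs

*Proof of Lemma 6.* Let $\gamma$ be the standard Gaussian law on $\mathbb R^h$, and put $g(x,y)=\langle x,y\rangle/\sqrt h$. Let $\mathsf P$ have density $g^2$ with respect to $\gamma\otimes\gamma$. Under $\gamma\otimes\gamma$ we have $g=Z\|y\|/\sqrt h$, with $Z$ standard normal and independent of $y$. Hence, as $h\to\infty$,
$$\mathbb E_{\mathsf P}e^{2\mathrm ig}\longrightarrow\mathbb E[Z^2e^{2\mathrm iZ}]=-3e^{-2}.\tag{10}$$

Partition $\mathbb R$ into $m_0$ intervals. Let $p$ be the law, under $\mathsf P$, of the words $X,Y$ that list the intervals containing the coordinates of $x,y$. For any division of the $2h$ coordinates into a prefix and a suffix, $g$ is a sum of $h$ products of a function of the prefix and a function of the suffix. So $g^2$ is a sum of $h^2$ such products. Integrating over the cells proves the first statement.

Let $\bar{\mathsf P}$ be obtained from $p$ by drawing $x$ and $y$ independently from $\gamma$ within their cells. Its density is the cell average of $g^2$. If $\bar g$ is the cell average of $g$, then
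$$\|\mathsf P-\bar{\mathsf P}\|_1\le2\|g^2-\bar g^2\|_{L^1}\le4\|g-\bar g\|_{L^2}=4\sqrt{1-v^2}.$$
Here $v$ is the variance of the conditional mean of $Z$ given its interval, so it does not depend on $h$. Fix the intervals so that the right-hand side is at most $0.05$. By (10), for large $h$,
$$|\mathbb E_{\bar{\mathsf P}}e^{2\mathrm ig}|\ge0.35.\tag{11}$$

We next bound the same quantity for product laws. Suppose that $D_1=D(\mu\|\gamma)$ and $D_2=D(\nu\|\gamma)$ are finite. We claim that, for $1\le j\le h$,
$$|\mathbb E_{\mu\otimes\nu}e^{2\mathrm ig}|\le e^{-2}+\sqrt{2D_1/j}+\frac2{\sqrt h}\big(\sqrt{2D_2}+\sqrt j+\sqrt2\big).\tag{12}$$

Draw $y_1,\dots,y_j$ independently from $\nu$, and orthonormalize them to $f_1,\dots,f_j$. Let $b_i$ be the distance of $y_i$ from the span of its predecessors. Fix these vectors, and put $Z_i=\langle x,f_i\rangle$ with $x\sim\mu$.

Let $d_i$ be the expected divergence of the law of $Z_i$ given $Z_{<i}$ from the standard normal law. The chain rule gives $\sum_id_i\le D_1$. Since $\langle x,y_i\rangle$ equals $b_iZ_i$ plus a function of $Z_{<i}$, Pinsker's inequality yields
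$$|\mathbb E_xe^{2\mathrm ig(x,y_i)}|\le e^{-2b_i^2/h}+\sqrt{2d_i}\le e^{-2}+\frac{2|b_i-\sqrt h|}{\sqrt h}+\sqrt{2d_i}.$$

Given $y_{<i}$, the function $|b_i-\sqrt h|$ is $1$-Lipschitz in $y_i$, and its mean under $\gamma$ is at most $\sqrt2+\sqrt j$. By the Gaussian transportation inequality [22], the means of a $1$-Lipschitz function under $\nu$ and $\gamma$ differ by at most $\sqrt{2D_2}$. Averaging over the vectors $y_i$ and over $i$ proves (12).

Now let $\kappa=10^{-8}$ and $I(W;X,Y)\le\kappa h$. Draw $x,y$ within their cells, independently of $W$ given $(X,Y)$. Let $\mu_W,\nu_W$ be their conditional laws given $W$.

Each marginal of $\mathsf P$ has density $\|x\|^2/h$, so its divergence from $\gamma$ is at most $2/h\le1$. The same holds for $\bar{\mathsf P}$. Therefore
$$\mathbb ED(\mu_W\|\gamma),\ \mathbb ED(\nu_W\|\gamma)\le\kappa h+1.$$

Let $\mathsf Q=\mathbb E[\mu_W\otimes\nu_W]$. Apply (12) with $j=\lceil\sqrt\kappa\,h\rceil$, and use Jensen's inequality. For large $h$,
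$$|\mathbb E_{\mathsf Q}e^{2\mathrm ig}|\le e^{-2}+7\kappa^{1/4}<0.21.$$
Together with (11), this gives
$$\frac1{10}\le\|\bar{\mathsf P}-\mathsf Q\|_1\le\mathbb E\,\|p_{XY|W}-p_{X|W}\otimes p_{Y|W}\|_1.\qquad∎$$

*Proof of Lemma 7.* It suffices to treat products of exactly $B$ samples, since the other factors can be conditioned on and absorbed into $u$.

Haar measure satisfies (8) with a factor $2$ to spare. For fixed $T$, the test functions form a bounded equicontinuous family on $SO(k+1)$. A sufficiently fine finitely supported approximation of Haar measure therefore works with $B=1$.

For $k\ge2$ we use the theorem of Margulis, Sullivan and Drinfeld (see [23]). It provides a finitely supported law $\pi$ whose averaging operator $\mathcal Af(u)=\mathbb Ef(gu)$ has norm $\varrho<1$ on the functions of mean zero in $L^2(S^k)$.

Both test functions $f$ in (8) take values in $[0,1]$ and are $T$-Lipschitz. So $H=\mathcal A^Bf-\int f$ is $T$-Lipschitz, with $\|H\|_{L^2}\le\varrho^B$. If $|H(u)|=s$, then $|H|\ge s/2$ on a cap of radius $s/(2T)$, whence
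$$c_r\,s^2(s/T)^k\le\varrho^{2B}.$$
A choice $B\le K_r\log T$ thus ensures $s\le\min\{b_kT^{-k/2},\,1/(2k+2)\}$ at every $u$, which gives (8). ∎
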